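\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\begin{document}

\title{Generalization of all stable LTI predictors:\\ sharp thresholds for one and for several outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine when the empirical loss of a stable LTI predictor controls generalization. The data are $N$ samples of a Gaussian LTI system with $p$ outputs. The models are all stable predictors with $n$ states, without any stability margin or norm bound. After a regularization which does not increase the order, every model with bounded empirical loss has a generalization error of at most that loss plus $O(\sqrt{n\ln N/N}+(p-1)n^2/N)$. We also find the exact order of magnitude of overfitting. The critical model order is $N/\ln N$ for one output and $\sqrt N$ for two or more. Below it the error term vanishes, and above it the smallest empirical loss tends to zero.
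\end{abstract}

\section{Introduction}
This paper studies the relation between the empirical loss and the generalization error of linear time-invariant (LTI) predictors for an autonomous stochastic LTI system. Most identification methods look for a predictor which fits the observed trajectory \cite{Ljung}. Eringis et al.\ \cite{source} singled out the passage from a good fit to a small generalization error as a main theoretical challenge, and they derived a PAC-Bayesian inequality for it. Their inequality concerns averages over a posterior, and its error term does not vanish as the number $N$ of samples grows.

We ask the question for the entire model class. Suppose that some algorithm returns a stable predictor with $n$ states, and that only its empirical loss is known. Its poles may be arbitrarily close to the unit circle and its matrices arbitrarily large. With $p$ outputs the class has $2np$ free parameters, so one expects the fit to be informative when $n$ is somewhat smaller than $N$. This turns out to be true for $p=1$ and false for every $p\ge2$. The relevant quantity is
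\begin{equation}\label{kappa}
\kappa=\kappa(n,N)=\frac{(p-1)n^2+n\ln N}{N}.
\end{equation}
Informally, our results are the following.
\begin{enumerate}
\item Every model $f$ can be replaced, by a spectral factorization, with a model $f^\epsilon$ of no larger order. Simultaneously for all $f$ with bounded empirical loss, the generalization error of $f^\epsilon$ exceeds the empirical loss of $f$ by at most $O(\sqrt{n\ln N/N}+(p-1)n^2/N)$.
\item The smallest empirical loss lies below that of the true system by an amount of exact order $\min\{1,\kappa\}$.
\item The smallest empirical loss tends to zero if and only if $\kappa\to\infty$. Thus, with two outputs, slightly more than $\sqrt N$ parameters fit $N$ samples of white noise almost perfectly.
\end{enumerate}
In particular, a vanishing error bound for the whole class exists if and only if $\kappa\to0$.

The inequality of \cite{source} has been improved and extended in \cite{inputs,rnn,renyi,PAL}. The recent paper \cite{PAL} allows inputs and sub-Gaussian noise, which we do not, and obtains the rate $(\ln N)^{3/2}/\sqrt N$ for the quadratic loss. It assumes a common exponential decay rate and a common norm bound for all predictors, and its constants depend on them. Finite-sample results for the prediction error method \cite{CW,SZP} also restrict the parameters to a compact set. Under an additional identifiability condition, \cite{SZP} recovers the classical rate, namely the number of parameters divided by $N$. Our results need none of these restrictions, and they show that without them the number of parameters no longer governs overfitting. The Vapnik--Chervonenkis bounds of \cite{DS} need no norm bounds, but they concern independent input sequences and do not apply to a single trajectory.

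The closest antecedents of the overfitting mechanism that we know come from econometrics. They are the growth of unit root statistics with the number of fitted trends \cite{Phillips}, and the inconsistency of least squares for vector autoregressions with a repeated explosive root \cite{PM}. There the data are nonstationary, whereas here both the system and the predictors are stable. In the proofs we borrow the Gaussian Laplace transform argument of \cite{source,Shalaeva} and the frequency domain transient term of \cite{PSV}. We also use classical function theory \cite{Garnett}, Blaschke--Potapov products \cite{BGR} and maximally flat filters \cite{Daub}.

The paper is organized as follows. Section \ref{s:problem} formulates the learning problem. Section \ref{s:main} states the two main theorems, derives them from four lemmas, and discusses them. Section \ref{s:ex} contains an example and Section \ref{s:concl} the conclusions. The lemmas are proved in the Appendix.

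\section{Learning stable LTI predictors}\label{s:problem}
\subsection{The learning problem}
A matrix is called stable if its eigenvalues lie in the open unit disc $\D$. As in \cite{source}, the data are Gaussian and coercive.

\begin{Assumption}\label{ass}
The $\mathbb R^p$-valued process $\y$ is the stationary output of
\[
\x(t+1)=A_0\x(t)+K_0\e(t),\qquad \y(t)=C_0\x(t)+\e(t),
\]
with $n_0\ge1$ states. The matrices $A_0$ and $A_0-K_0C_0$ are stable, and the $\e(t)$ are i.i.d.\ $\mathcal N(0,Q)$ with $Q\succ0$.
\end{Assumption}

Assumption \ref{ass} is in force throughout. Our statements are invariant under orthogonal changes of the output coordinates, so we take $Q=\diag(q_1,\dots,q_p)$.

\begin{Definition}[Models]
A tuple $(\hat A,\hat K,\hat C)$ defines the model $f$ whose predictions are $\hat\y_f(t\mid s)=\hat C\hat\x(t)$, where
\[
\hat\x(t+1)=(\hat A-\hat K\hat C)\hat\x(t)+\hat K\y(t),\qquad \hat\x(s)=0 .
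\]
The class $\cF_n$ consists of all models with at most $n$ states and $\hat A-\hat K\hat C$ stable. In the subclass $\cF_n^\circ$ the matrix $\hat A$ is stable as well.
\end{Definition}

The models of \cite{source} belong to $\cF_n^\circ$, while \cite{PAL} asks only for stability of the predictor.

\begin{Definition}[Generalization error and empirical loss]
With $|\cdot|$ denoting the Euclidean norm,
\begin{align*}
\cL(f)&=\lim_{s\to-\infty}\bE|\y(t)-\hat\y_f(t\mid s)|^2,\\
\hL_N(f)&=\frac1N\sum_{t=0}^{N-1}|\y(t)-\hat\y_f(t\mid0)|^2 .
\end{align*}
\end{Definition}

We index the samples as in \cite{PAL}. The term $t=0$, which \cite{source} omits, does not depend on $f$. The smallest generalization error is $\cL_*=\tr Q$, attained by the model $f_0$ of $(A_0,K_0,C_0)$. Its empirical counterpart is $V_N=\frac1N\sum_{t<N}|\e(t)|^2$, and $V_N\to\cL_*$ almost surely.

\subsection{Transfer functions}
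Let $\T$ be the unit circle. The symbol $\int$ denotes the mean over $\T$, and $|A|$ is the normalized length of $A\subset\T$. For a power series $X(w)=\sum_t x_tw^t$ with scalar or vector coefficients, put
\[
\|X\|^2=\sum_{t\ge0}|x_t|^2,\qquad \|X\|_N^2=\sum_{t<N}|x_t|^2 .
\]
For matrices, $\|\cdot\|$ is the spectral norm.

The filter which maps $\y$ to the prediction error of $f$ is
\[
H_f(w)=I-w\hat C\big(I-w(\hat A-\hat K\hat C)\big)^{-1}\hat K .
\]
By realization theory, $f\mapsto H_f$ identifies $\cF_n$ with the set $\cH_n$ of real rational $p\times p$ matrices $H$ of McMillan degree at most $n$, with $H(0)=I$ and no poles in $\overline\D$. The subclass $\cF_n^\circ$ corresponds to the set $\cH_n^\circ$ of those $H$ for which $\det H$ has no zeros in $\overline\D$.

Put $W=H_{f_0}^{-1}$. The spectral density of $\y$ is $\Phi=WQW^*$, and
\begin{equation}\label{Lspec}
\cL(f)=\int\tr(H_f\Phi H_f^*).
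\end{equation}
We fix $\mu\ge1$ such that $\mu^{-1}I\preceq\Phi\preceq\mu I$ on $\T$.

The first $N$ prediction errors of $f_0$ are the coefficients of the polynomial $U=E+T$, where
\[
E=\sum_{t<N}\e(t)w^t,\quad T=\sum_{t<N}C_0(A_0-K_0C_0)^t\x(0)w^t .
\]
The transient $T$ is independent of $E$, and
\begin{equation}\label{emp}
N\hL_N(f)=\|H_fWU\|_N^2 .
\end{equation}

The letters $c,C$ denote positive constants which may change from line to line. How large a ``large $N$'' must be may depend on the system and, in almost sure statements, on the sample path. It never depends on $n$.

\section{Error bounds for all stable LTI predictors}\label{s:main}
No bound on $\cL(f)$ itself can hold on all of $\cF_n$, because a very slow mode is invisible in $N$ samples (see Section \ref{s:ex}). We therefore regularize the model.

\begin{Definition}[Regularized model]\label{d:reg}
Let $f\in\cF_n$ and $0<\epsilon\le1$. On $\T$ put
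\[
S=H_f^*H_f,\qquad S^\epsilon=(S+\epsilon I)(I+\epsilon S)^{-1}.
\]
Let $F$ be a real spectral factor, $F^*F=S^\epsilon$, such that $F$ and $F^{-1}$ have no poles in $\overline\D$. The model $f^\epsilon$ is defined by $H_{f^\epsilon}=F(0)^{-1}F$.
\end{Definition}

That is, $f^\epsilon$ is the Kalman predictor for the spectral density $(S^\epsilon)^{-1}$. We check in Section \ref{s:comp} that $f^\epsilon\in\cF_n^\circ$.

The following lemma contains all the uniform estimates that we need. Write $\bar U,\bar E,\bar T$ for $U,E,T$ multiplied by $Q^{-1/2}$. Let $\mathcal R_n$ be the set of rows $g=(g_1,\dots,g_p)=a/d$, where the row $a$ and the scalar $d$ are real polynomials of degree at most $n$, and $d$ has no zeros in $\overline\D$. Put $\Lambda=N^{20}$ and
\[
\varphi(x)=2\ln\max\{\Lambda^{-1},\min\{|x|,\Lambda\}\}.
\]

\begin{lemma}[Uniform estimates]\label{l:unif}
There are $c,C$, depending only on $p$, with the following property. Let $N$ be large, $1\le n\le cN$ and $0<\tau\le1$. With probability at least $1-N^{-3}$, for every $i\le p$ and every $g\in\mathcal R_n$ with $\|g\bar U\|_N\le N$,
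\begin{align}
&N\!\int\!\varphi(g_i)\le\|g\bar U\|_N^2-\|\bar E_i\|^2+Cn\ln N,\label{ua}\\
&N\!\int\!\ln\big(1+\tau\min\{|g|,\Lambda\}^2\big)\le\tau\|g\bar U\|_N^2+Cn\ln N,\label{ub}\\
&\int\ln^+(|g|/\Lambda)\le Cn^2/N,\label{uc}\\
&\ln g_i(0)^2\le\int\varphi(g_i)+C\kappa .\label{ud}
\end{align}
\end{lemma}

We can now state the first main result.

\begin{Theorem}[Error bound]\label{t:gen}
Let $b>0$. There is a constant $C$, depending only on $p,\mu,b$, such that the following holds for all large $N$ and all $n\ge n_0$ with $\kappa\le1$. Put $\epsilon=\sqrt{n\ln N/N}$. With probability at least $1-N^{-3}$, every $f\in\cF_n$ with $\hL_N(f)\le b$ satisfies
\begin{equation}\label{main}
\cL(f^\epsilon)\le\hL_N(f)+C\left(\sqrt{\frac{n\ln N}{N}}+\frac{(p-1)n^2}{N}\right).
\end{equation}
\end{Theorem}

The restriction $\hL_N(f)\le b$ is mild. For $b=2\bE|\y(t)|^2$ and large $N$, it excludes only models which fit worse than the zero predictor.

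\begin{proof}[Proof of Theorem \ref{t:gen}]
Write $H=H_f$ and let $g^1,\dots,g^p\in\mathcal R_{2n}$ be the rows of $HWQ^{1/2}$. By \eqref{emp}, $\sum_i\|g^i\bar U\|_N^2=N\hL_N(f)\le N^2$. Apply Lemma \ref{l:unif} with $2n$ and $\tau=\epsilon/\mu$. By \eqref{ub},
\begin{equation}\label{J}
J:=\sum_i\int\ln\big(1+\tau\min\{|g^i|,\Lambda\}^2\big)\le\tau\hL_N(f)+C\epsilon^2 .
\end{equation}
By \eqref{Lspec} and Definition \ref{d:reg},
\begin{equation}\label{split}
\cL(f^\epsilon)\le\|F(0)^{-1}\|^2\int\tr(S^\epsilon\Phi).
\end{equation}
We bound the two factors separately, using
\[
S'\preceq S^\epsilon\preceq S'+\epsilon I,\qquad S'=H^*(I+\epsilon HH^*)^{-1}H .
\]

The matrix $X=\tau H\Phi H^*$ satisfies $X\preceq\epsilon HH^*$ and $X_{ii}=\tau|g^i|^2$. Since $[(I+X)^{-1}]_{ii}\ge1/(1+X_{ii})$,
\[
\tau\tr(S'\Phi)\le\tr\big((I+X)^{-1}X\big)\le\sum_i\frac{X_{ii}}{1+X_{ii}} .
\]
Each term on the right is at most the corresponding integrand in \eqref{J}, because $x/(1+x)\le\min\{1,\ln(1+x)\}$ and $\tau\Lambda^2\ge2$. Hence
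\begin{equation}\label{second}
\int\tr(S^\epsilon\Phi)\le J/\tau+p\mu\epsilon\le\hL_N(f)+C\epsilon .
\end{equation}

Next we show that
\begin{equation}\label{first}
\ln\|F(0)^{-1}\|^2\le\mu^2J+C\kappa .
\end{equation}
In both cases below we use $\ln(1+\epsilon\mu x)\le\mu^2\ln(1+\tau x)$ for $x\ge0$.

Let $p\ge2$. Choose $\Psi$ with $\Psi^*\Psi=(I+\epsilon HH^*)^{-1}$ on $\T$ and $\Psi^{\pm1}$ analytic on $\overline\D$. Both $\Psi$ and $\Psi HF^{-1}$ are contractions on $\T$, hence also at $0$. Therefore $\|F(0)^{-1}\|\le\|\Psi(0)^{-1}\|\le|\det\Psi(0)|^{-1}$. By the mean value property and Hadamard's inequality,
\begin{align*}
\ln\|F(0)^{-1}\|^2&\le\int\ln\det(I+\epsilon HH^*)\\
&\le\sum_i\int\ln(1+\epsilon\mu|g^i|^2)\\
&\le\mu^2J+2\sum_i\int\ln^+(|g^i|/\Lambda).
\end{align*}
Now \eqref{uc} gives \eqref{first}.

Let $p=1$ and $g=g^1$, so that $|g|^2=S\Phi$. Put $\bar S=e^{\varphi(g)}/\Phi$. Where $|g|\ge1/\Lambda$ we have $\bar S\le S$, and so $S^\epsilon\ge\bar S/(1+\epsilon\bar S)$. Elsewhere $S^\epsilon\ge\epsilon\ge\bar S$. In both cases
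\[
\ln S^\epsilon\ge\varphi(g)-\ln\Phi-\ln\big(1+\epsilon\mu\min\{|g|,\Lambda\}^2\big).
\]
We have $\int\ln S^\epsilon=\ln F(0)^2$ and $\int\ln\Phi=\ln q_1=\ln g(0)^2$. Integrating and using \eqref{ud} gives \eqref{first}.

By \eqref{J}--\eqref{first}, $\cL(f^\epsilon)\le e^{C(\epsilon+\kappa)}(\hL_N(f)+C\epsilon)$. Since $\epsilon,\kappa\le1$ and $\hL_N(f)\le b$, this implies \eqref{main}.
\end{proof}

The second main result describes how much the class can overfit. Put $\hL_{n,N}=\inf_{f\in\cF_n}\hL_N(f)$.

\begin{Theorem}[Exact order of overfitting]\label{t:over}
There are $c,C$, depending only on $p$ and $Q$, such that the following hold almost surely.
\begin{enumerate}
\item For all large $N$ and all $n\ge2n_0+2$,
\begin{equation}\label{law}
c\min\{1,\kappa\}\le V_N-\hL_{n,N}\le C\min\{1,\kappa\}.
\end{equation}
\item For every sequence $n=n(N)\ge2n_0+2$,
\begin{align*}
\hL_{n,N}\to\cL_*&\iff\kappa\to0,\\
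\hL_{n,N}\to0&\iff\kappa\to\infty .
\end{align*}
\end{enumerate}
For $p\ge2$, both statements also hold with $\cF_n^\circ$ in place of $\cF_n$. For $p=1$, so does the first statement when $n\le N^{0.95}$.
\end{Theorem}

The lower bounds rest on three constructions for white noise. The constants in the next three lemmas depend only on $p$ and $Q$.

\begin{lemma}[Periodogram peaks]\label{l:peak}
Almost surely, for all large $N$ and all integers $1\le k\le N^{0.95}$, some $H\in\cH^\circ_{2k}$ satisfies $\|HE\|_N^2\le\|E\|^2-ck\ln N$.
\end{lemma}

\begin{lemma}[One output]\label{l:one}
Let $p=1$. Almost surely, for all large $N$ and all integers $N^{0.9}\le k\le N$, some $H\in\cH_{Ck}$ satisfies
\[
\|HE\|_N^2\le\big(e^{-ck\ln N/N}+N^{-1}\big)\|E\|^2 .
\]
\end{lemma}

\begin{lemma}[Several outputs]\label{l:many}
Let $p\ge2$. Almost surely, for all large $N$ and all integers $4\ln N\le k\le\sqrt N$, some $H\in\cH^\circ_{Ck}$ satisfies $\|HE\|_N^2\le\|E\|^2-ck^2$. Moreover, almost surely, for every sequence $n(N)$ with $n^2/N\to\infty$,
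\[
\inf_{H\in\cH_n^\circ}\|HE\|_N^2=o(N).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:over}]
By the Borel--Cantelli lemma, almost surely for large $N$ the conclusions of Lemma \ref{l:unif} with $\tau=1$ hold for all $n\le cN$, and $0<\|\bar E_i\|\le N$.

Let $n_0\le n\le cN/2$, let $f\in\cF_n$, and let $g$ be the $i$th row of $H_fWQ^{1/2}$. Then $g_i(0)^2=q_i$ and $\|g\bar U\|_N\ge|\y_i(0)|>0$. Choose $t>0$ with $\|tg\bar U\|_N=\|\bar E_i\|$. Applying \eqref{ua} and \eqref{ud} to $tg$ gives $\ln(t^2q_i)\le C\kappa$, that is, $\|g\bar U\|_N^2\ge e^{-C\kappa}\|E_i\|^2$. Summing over $i$,
\begin{equation}\label{mult}
\hL_{n,N}\ge e^{-C\kappa}V_N .
\end{equation}
If $\kappa$ is bounded, then $n\le cN/2$ for large $N$. So \eqref{mult} and $\hL_{n,N}\ge0$ give the upper bound in \eqref{law}. They also show that $\hL_{n,N}\to0$ forces $\kappa\to\infty$.

Given $\x(0)$, the infinite coefficient sequence of $U$ is that of $E$ shifted by an exponentially decaying sequence. By the Cameron--Martin theorem the two laws have the same null sets. Hence Lemmas \ref{l:peak}--\ref{l:many} hold with $U$ in place of $E$. Also $\|U\|^2=NV_N+O(1)$ almost surely.

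For $H\in\cH_{n-n_0}$, the model with $H_f=HW^{-1}$ belongs to $\cF_n$ and has $N\hL_N(f)=\|HU\|_N^2$. It belongs to $\cF_n^\circ$ if $H\in\cH^\circ_{n-n_0}$. Note that $n-n_0\ge n/2+1$.

We apply each lemma with the largest admissible $k$ for which the degree is at most $n-n_0$. For $p=1$ we use Lemma \ref{l:peak} if $n\le N^{0.95}$, and Lemma \ref{l:one} otherwise. For $p\ge2$ we use Lemma \ref{l:peak} if $n\le C'\ln N$, and Lemma \ref{l:many} otherwise, where $C'$ is a large constant. This gives the lower bound in \eqref{law}, and with it the first equivalence.

Finally, let $\kappa\to\infty$. For $p=1$, Lemma \ref{l:one} gives $\hL_{n,N}\to0$. For $p\ge2$ we have $n^2/N\to\infty$, and Lemma \ref{l:many} applies.
\end{proof}

\subsection{Discussion of the error bound}
\paragraph{Sharpness}
Consider any rule $f\mapsto f'$, possibly data dependent, and any bound $\cL(f')\le\hL_N(f)+r_{n,N}$ valid for the models in Theorem \ref{t:gen} with $b>\cL_*$. Since $\cL(f')\ge\cL_*$, \eqref{law} and the law of the iterated logarithm give
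\[
r_{n,N}\ge c\min\{1,\kappa\}-O\big(\sqrt{\ln\ln N/N}\big).
\]
So the error term of \eqref{main} vanishes whenever that of any such bound does. For $p\ge2$ and $n\ge(N\ln N)^{1/3}$ it also has the optimal order.

\paragraph{Why one output is different}
If $E(z)=0$ for some $z\in\D$, an unstable all-pass filter with a pole at $z$ is not excited by the data, and it multiplies the loss by $|z|^2$. A stable filter with $O(n)$ states can imitate, for $N$ steps, up to $n$ such poles within distance $n/N$ of a point of $\T$. For one output we must use the zeros that $E$ happens to have. Most of them are very close to $\T$, and the total gain is of order at most $n\ln N/N$. For several outputs, at every real $z$ some combination of the channels vanishes. All $n$ poles can then be placed at distance $n/N$ from $\T$, and the gain is $n^2/N$.

\paragraph{Consequence for PAC-Bayesian bounds}
The prediction error of a fixed $f$ is $\e(t)+\mathbf d(t)$, where $\mathbf d(t)$ depends only on the past. Successive conditioning gives $\bE\exp\big(N(V_N-\hL_N(f))/(2\|Q\|)\big)\le1$. By the change of measure used in \cite{source}, for any prior $\pi$, with probability at least $1-\delta$ all posteriors $\hat\rho$ satisfy
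\[
KL(\hat\rho\|\pi)\ge\frac{N}{2\|Q\|}\big(V_N-E_{f\sim\hat\rho}\hL_N(f)\big)-\ln\frac1\delta .
\]
For $p\ge2$, a posterior which attains half of the gain \eqref{law} therefore has divergence at least $c\min\{N,n^2\}-\ln(1/\delta)$. This holds for every prior, although the class has dimension $2np$.

\paragraph{Relationship with system identification}
Theorem \ref{t:gen} applies to the output of any algorithm which returns a stable predictor, such as a local minimizer of the prediction error. In particular, let $\kappa\to0$ and let the returned models fit at least as well as $f_0$. Then $\cL(f^\epsilon)\to\cL_*$ almost surely, without compactness or identifiability.

\paragraph{Limitations}
The constant in \eqref{main} depends on the spectral bound $\mu$, and no constant has been optimized. The overfitting models in Lemmas \ref{l:one} and \ref{l:many} are tuned to exponentially high precision. Theorem \ref{t:over} describes the global infimum, and it makes no claim about what a numerical solver will find.

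\subsection{Computing $f^\epsilon$}\label{s:comp}
We have $S^\epsilon=\epsilon^{-1}I-(\epsilon^{-1}-\epsilon)(I+\epsilon S)^{-1}$. Inversion and the addition of constants preserve the McMillan degree, so $S^\epsilon$ has degree at most $2n$. Moreover, $\epsilon I\preceq S^\epsilon\preceq\epsilon^{-1}I$ on $\T$. The minimum phase factor of a positive rational spectral density has half its degree, and it is obtained from an algebraic Riccati equation \cite{LP}. Hence $f^\epsilon\in\cF_n^\circ$. The computation uses only $f$, $n$ and $N$.

\section{Illustrative example}\label{s:ex}
Let $\y$ be scalar white noise of unit variance, and let $H_f=(1-bw)/(1-aw)$ with $a,b\in(0,1)$. Then
\[
\cL(f)=1+\frac{(a-b)^2}{1-a^2}.
\]
Take $a=1-t^4$ and $b=1-t$, and let $t\to0$ with $N$ and $\epsilon$ fixed. Then $\hL_N(f)\to V_N$, while $\cL(f)\to\infty$.

Since $|1-aw|^2=(1-a)^2+a|1-w|^2$ on $\T$, the regularized model has the same form, with parameters $a',b'$ given by
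\[
\frac{(1-a')^2}{a'}=\frac{(1-a)^2+\epsilon(1-b)^2}{a+\epsilon b}
\]
and by the same equation with the roles of $a$ and $b$ exchanged. Both $1-a'$ and $1-b'$ are of order $t$, so $\cL(f^\epsilon)\to1=\cL_*$.

Now let $n=\lfloor N^{2/3}\rfloor$. By Theorem \ref{t:over}, the smallest empirical loss tends to $1$. Suppose instead that two independent copies of $\y$ are modelled jointly. The smallest empirical loss then tends to $0$ and not to $2$, although only about $4N^{2/3}$ parameters are fitted to $2N$ independent numbers.

\section{Conclusions and future work}\label{s:concl}
We have proved an error bound for all stable LTI predictors of a given order, and we have identified the orders for which such a bound can vanish. The threshold is $N/\ln N$ for one output and $\sqrt N$ for several. For the scalar subclass $\cF_n^\circ$ the error bound holds, but we have not determined the exact threshold. Our proofs use Gaussianity through the independence of Fourier coefficients. Other noise distributions, systems with inputs and nonlinear recurrent models are left for future work.

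\appendices
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{l:unif}]
\emph{Step 1: Fourier transform.}
Let $\omega_j=e^{2\pi\mathrm ij/N}$ and $\xi_j=N^{-1/2}\bar E(\omega_j)$. For $0<j<N/2$, the $\xi_j$ are independent circular complex Gaussian vectors with covariance $I$. Outside an event of probability $O(N^{-4})$,
\begin{equation}\label{good}
\max_{0\le j<N}|\xi_j|^2\le C\ln N,\qquad \|\bar T\|\le N^2 .
\end{equation}
In Steps 1--5 we condition on $\x(0)$.

Let $g=a/d\in\mathcal R_n$, and let $Z$ be the Taylor polynomial of $g\bar U$ of degree less than $N$. The polynomial $a\bar U-dZ$ is divisible by $w^N$. Hence
\begin{equation}\label{ZR}
Z=g\bar U-w^NR,\qquad R=r/d,\quad\deg r<n .
\end{equation}
Put $z_j=N^{-1/2}Z(\omega_j)$ and $s_j=N^{-1/2}(g\bar T-R)(\omega_j)$. Then
\[
z_j=g(\omega_j)\xi_j+s_j,\qquad\sum_{j=0}^{N-1}|z_j|^2=\|g\bar U\|_N^2\le N^2 .
\]
Let $\theta\in\mathbb R^D$, $D\le Cn$, be the vector of coefficients of $(d,a,r)$. The vector
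\[
v_j=(d_j,a_j,b_j):=d(\omega_j)\,\big(1,g(\omega_j),s_j\big)
\]
is a linear function of $\theta$ which does not involve the $\xi_j$. We regard it as an element of $\mathbb R^{2p+4}$.

\emph{Step 2: finitely many representatives.}
Consider the linear forms $\alpha-(l/\Lambda)\alpha'$ in $\theta$, where $\alpha,\alpha'$ are real coordinates of the same $v_j$ and $l$ is an integer with $|l|\le\Lambda$. Any $h$ linear forms on $\mathbb R^D$ have at most $(2h+1)^D$ sign patterns in $\{-,0,+\}^h$, by induction on $h$. So there are at most $N^{Cn}$ patterns.

From each pattern in which no $d_j$ vanishes choose one representative $\theta'$. Denote its quantities by primes, and put $z_j'=g'(\omega_j)\xi_j+s_j'$. Rescale each $v_j$ and $v_j'$ by a positive number so that its maximum norm is one. The pattern determines the position and sign of the largest coordinate, and the ratios to that coordinate up to $1/\Lambda$. Hence $\theta$ and its representative satisfy
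\begin{equation}\label{net}
|v_j-v_j'|\le C/\Lambda\quad\text{for all }j.
\end{equation}

\emph{Step 3: there are few large values.}
Let $B$ be the set of $0<j<N/2$ with $|g(\omega_j)|+|s_j|>N^3$. For $j\in B$ we have $|d_j|\le CN^{-3}$, and so $|a_j\xi_j+b_j|=|d_jz_j|\le CN^{-2}$. By \eqref{good} and \eqref{net},
\begin{equation}\label{small}
|(a_j',b_j')|\ge\tfrac12,\qquad|a_j'\xi_j+b_j'|\le CN^{-2}.
\end{equation}
Fix $(a',b')$ with $|(a',b')|\ge1/2$. On $|z|\le1/8$, the density $\pi^{-1}|a'|^{-2}e^{-|z-b'|^2/|a'|^2}$ of $a'\xi_j+b'$ is bounded by an absolute constant. If $a'=0$, there is no mass there. So, for a fixed representative, the events \eqref{small} are independent and have probability at most $CN^{-4}\le N^{-3}$.

The probability that some representative has $k$ such indices is therefore at most $N^{Cn}N^kN^{-3k}$. Outside an event of probability $N^{-4}$, we conclude that $\#B\le Cn$ for every $g$ under consideration.

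\emph{Step 4: proof of \eqref{ua} and \eqref{ub}.}
For a fixed row $h$ and a fixed scalar $s$, Gaussian integration gives
\begin{align*}
\bE\,e^{-\tau|h\xi_j+s|^2}&\le(1+\tau|h|^2)^{-1},\\
\bE\,e^{(|\xi_{ji}|^2-|h\xi_j+s|^2)/2}&\le2(1+|h_i|^2)^{-1}.
\end{align*}
The second bound follows from the first, because the weight $\frac12e^{|\xi_{ji}|^2/2}$ doubles the variance of $\xi_{ji}$.

Apply Markov's inequality to the products over $j\notin B'$. Take a union bound over all representatives and all sets $B'$ of at most $Cn$ indices. Outside an event of probability $N^{-4}$, for all of them both
\begin{gather*}
\sum_{j\notin B'}\Big[2\ln\frac{1+|g_i'(\omega_j)|^2}{2}+|\xi_{ji}|^2-|z_j'|^2\Big],\\
\sum_{j\notin B'}\Big[\ln\big(1+\tau|g'(\omega_j)|^2\big)-\tau|z_j'|^2\Big]
\end{gather*}
are at most $Cn\ln N$. The sums run over $0<j<N/2$.

Take $B'=B$. For $j\notin B$ we have $|d_j|\ge N^{-3}$, so by \eqref{net} the values $g(\omega_j)$ and $s_j$ differ from their primed versions by at most $CN^{-14}$. Removing the primes thus changes the sums by at most $1$.

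The indices $N-j$ are covered by conjugation. The $O(n)$ remaining indices cost $O(n\ln N)$, by \eqref{good} and the truncation at $\Lambda$. Also $\varphi(x)\le2\ln((1+|x|^2)/2)$. This proves \eqref{ua} and \eqref{ub} with $N\int$ replaced by the sum over all $\omega_j$.

The superlevel sets of $|g|$, $|g_i|$ and $|R|$ on $\T$ are positivity sets of trigonometric polynomials of degree at most $n$. Each is a union of at most $2n$ arcs, so the number of points $\omega_j$ in it differs from $N$ times its measure by at most $2n$. Integrating over the levels, the sums and the integrals differ by $O(n\ln N)$.

\emph{Step 5: proof of \eqref{uc}, and of \eqref{ud} for $p\ge2$.}
For $j\notin B$, \eqref{good} gives $|R(\omega_j)|\le N^6$. By Step 3 and the count of arcs, the set
\[
\mathcal B=\{\omega\in\T:|g(\omega)|>N^6\text{ or }|R(\omega)|>N^6\}
\]
satisfies $|\mathcal B|\le Cn/N\le1/2$.

The mean oscillation of $\omega\mapsto\ln|\omega-z|$ over an arc is bounded uniformly in the arc and in $z\in\mathbb C$ \cite[Ch.~VI]{Garnett}. Hence $u=\ln^+(|g_l|/N^6)$ has mean oscillation at most $Cn$ on every arc, and it vanishes outside $\mathcal B$.

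Consider the maximal dyadic arcs in which $\mathcal B$ has density greater than $1/2$. Their parents cover $\mathcal B$ up to a null set, and they have total measure at most $4|\mathcal B|$. On each parent, $u$ vanishes on at least half of the arc, so its mean there is at most $Cn$. Thus $\int u\le Cn|\mathcal B|\le Cn^2/N$. Summing over $l$ gives \eqref{uc}.

By subharmonicity,
\[
\ln g_i(0)^2\le\int\varphi(g_i)+2\int\ln^+(|g|/\Lambda).
\]
This gives \eqref{ud} for $p\ge2$.

\emph{Step 6: proof of \eqref{ud} for $p=1$.}
For $\omega\in\T$ consider the convex set
\[
\Gamma_\alpha(\omega)=\{w\in\D:|w-\omega|\le\alpha(1-|w|)\}.
\]
Let $h$ be $g$ or $R$. We claim that, for $\omega$ outside a set of measure $Cn/N$,
\begin{equation}\label{cone}
|h(w)|\le|h(\omega)|e^{N(1-|w|)}\quad\text{on }\Gamma_6(\omega).
\end{equation}
We may assume $h\not\equiv0$. Replace each factor $w-z$ of $h$ with $|z|<1$ by $1-\bar zw$. The resulting function $h_o$ has the same modulus on $\T$, and $|h|\le|h_o|$ on $\D$.

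The function $h_o'/h_o$ is a sum of at most $2n$ terms $\pm\alpha/(1-\alpha w)$ with $|\alpha|\le1$. It is therefore the Cauchy integral of a measure on $\T$ of total variation at most $2n$. The nontangential maximal function of such an integral exceeds $t$ on a set of measure at most $Cn/t$ \cite[Chs.~I and III]{Garnett}. Take $t=N/6$ and integrate $h_o'/h_o$ along the segment from $\omega$ to $w$. This proves \eqref{cone}.

Let $\mathcal E$ be the union of $\mathcal B$ and the two exceptional sets, so that $|\mathcal E|\le Cn/N<1$. Let $\omega\notin\mathcal E$. By \eqref{cone}, $|w^NR(w)|\le N^6$ on $\Gamma_6(\omega)$. Also $|Z|\le N^{3/2}$ on $\D$. So \eqref{ZR} gives
\[
|g\bar U|\le2N^6\quad\text{on }\Gamma_6(\omega).
\]

Since $p=1$, we can divide by $\bar U$. For each $w$, the real part of $\bar U(w)$ is a standard Gaussian plus an independent variable, so $\bE|\bar U(w)|^{-1/2}\le C$. Hence, outside an event of probability $O(N^{-4})$, the area integral of $|\bar U|^{-1/2}$ over $\D$ is at most $N^4$.

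Let $w\in\Gamma_2(\omega)$. If $1-|w|\le1/N$, then $|g(w)|\le eN^6$ by \eqref{cone}. Otherwise the disc of radius $1/(2N)$ about $w$ lies in $\Gamma_6(\omega)$. Averaging the subharmonic function $|g|^{1/2}$ over this disc gives $|g(w)|^{1/2}\le CN^2N^3N^4$. In both cases $|g(w)|<\Lambda$. In particular, $|g(0)|<\Lambda$.

Let $P$ denote the Poisson integral. If $w\in\D$ and $|g(w)|\ge\Lambda$, the arc $\{\omega:|\omega-w/|w||\le1-|w|\}$ must lie in $\mathcal E$. Hence $P[1_{\mathcal E}](w)\ge c$. Consider the subharmonic function
\[
\ln|g|^2-P[\varphi(g)]-C\ln N\;P[1_{\mathcal E}]
\]
on the open set $\{w\in\D:|g(w)|<\Lambda\}$. At boundary points in $\D$ it is nonpositive for large $C$, because $\varphi\ge-2\ln\Lambda$. At boundary points on $\T$ its upper limit is nonpositive, because $\varphi(g)$ is continuous and $\varphi(g)\ge\ln|g|^2$ there. The maximum principle at $w=0$ gives
\[
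\ln g(0)^2\le\int\varphi(g)+C|\mathcal E|\ln N,
\]
which is \eqref{ud}.

The discarded events have total probability $O(N^{-4})\le N^{-3}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:peak}]
We filter only the first channel, so we may take $p=1$ and $Q=1$. Let $r=e^{-1/N}$. For $t<N$, the variable $r^t\e(t)$ has variance at least $e^{-2}$. Hence the numbers $N^{-1/2}E(r\omega_j)$, $0<j<N/2$, are jointly distributed as $e^{-1}\xi_j+\xi_j'$. Here the $\xi_j$ are independent standard complex Gaussians, independent of $(\xi_j')$.

A shift can only decrease the Gaussian mass of a centred disc. So, given $(\xi_j')$, the events
\[
|E(r\omega_j)|^2\ge0.01e^{-2}N\ln N
\]
are independent and have probability at least $N^{-0.01}$. By the Chernoff bound and the Borel--Cantelli lemma, almost surely at least $N^{0.95}$ of them occur for large $N$.

Let $\mathcal J$ consist of $k$ such indices $j$ and their mirror images $N-j$. Put $u=\frac1{5N}\sum_{j\in\mathcal J}P_{r\omega_j}$, where $P_z$ is the Poisson kernel at $z$. Since
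\[
\frac1N\sum_{j=0}^{N-1}P_{r\omega_j}(\omega)=\operatorname{Re}\frac{1+r^N\omega^N}{1-r^N\omega^N}\le\frac{e+1}{e-1},
\]
we have $0\le u\le1/2$. Also $\int u=2k/(5N)$. By subharmonicity, $\int u|E|^2\ge ck\ln N$.

The Fej\'er--Riesz theorem gives $H\in\cH_{2k}^\circ$ with
\[
|H|^2=(1-u)e^{-\int\ln(1-u)}\le(1-u)e^{k/N}\quad\text{on }\T.
\]
Hence $\|HE\|_N^2\le e^{k/N}(\|E\|^2-ck\ln N)$. The claim follows, as $\|E\|^2\le2N$ for large $N$.
\end{proof}

The remaining proofs need two approximation results. The first keeps the determinant exactly equal to one, and this will make $\hat A$ stable. An analytic function is called real if it is real on the real axis.

\begin{lemma}\label{l:runge}
For each $p$ there are $C_p,\eta_p>0$ with the following property. Let $m\ge1$ be an integer. Let $M$ be a real analytic $p\times p$ matrix function on the complex disc $|x|\le1$, with $\det M=1$ and $\|M\|\le e^m$. Then there is a real polynomial matrix $\tilde M$ of degree at most $C_pm$, with $\det\tilde M=1$ and $\|\tilde M-M\|\le e^{-m}$ on $|x|\le\eta_p$.
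\end{lemma}

\begin{proof}
We use induction on $p$. The case $p=1$ is trivial, so let $p\ge2$. Let $a,b$ be the first two entries of the first row, and put $\delta=e^{-C'm}$ with $C'$ large.

Let $a_0,b_0$ be the Taylor polynomials of $a,b$ of degree less than $l$. Choose $l=O(m)$ so that they are within $\delta$ of $a,b$ on $|x|\le1/2$, and $2^{-l}\le\delta$. Put $L=l+2m+2$ and $a_1=a_0+x^L$. By Cauchy's estimates, $|a_1|\ge2$ for $|x|\ge2$.

Choose $t\in[-\delta,\delta]$ at distance at least $\delta/(2L)$ from every critical value of $a_1$, and put $\tilde a=a_1-t$. The roots $x_1,\dots,x_L$ of $\tilde a$ are simple. The inverse branches of $a_1$ map the disc $|z-t|<\delta/(2L)$ into $|x|<2$. Hence $|x_j|<2$ and $|\tilde a'(x_j)|\ge\delta/(4L)$.

Next choose $t'\in[-\delta,\delta]$ such that $\tilde b=b_0-t'$ satisfies $|\tilde b(x_j)|\ge\delta/(2L)$ for all $j$. Then
\[
v=\sum_j\frac{\tilde a(x)}{(x-x_j)\,\tilde a'(x_j)\,\tilde b(x_j)},\qquad u=\frac{1-\tilde bv}{\tilde a}
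\]
are real polynomials of degree $O(m)$. They have size $e^{O(m)}$ on $|x|=3$, hence also inside. The matrix
\[
Y=\begin{bmatrix}u&-\tilde b\\ v&\tilde a\end{bmatrix}\oplus I_{p-2}
\]
has determinant one, and $Y^{-1}$ obeys the same bounds.

Replace $a,b$ in $M$ by $\tilde a,\tilde b$, and divide the last row by the new determinant. For large $C'$ this gives an analytic $M'$ on $|x|\le1/2$, with $\det M'=1$ and $\|M'-M\|\le e^{-m}/2$. The upper left entry of $M'Y$ is $1$. Hence
\[
M'=\begin{bmatrix}1&0\\ *&I\end{bmatrix}\begin{bmatrix}1&0\\0&M_1\end{bmatrix}\begin{bmatrix}1&*\\0&I\end{bmatrix}Y^{-1},
\]
where $\det M_1=1$ and all entries have size $e^{O(m)}$ on $|x|\le1/2$.

Approximate the starred blocks by Taylor polynomials. Approximate $M_1$ by the induction hypothesis, after rescaling $x$. Degree $O(m)$ suffices for accuracy $e^{-C''m}$ on $|x|\le\min\{1/4,\eta_{p-1}/2\}$, for any fixed $C''$. For large $C''$ the product is the required $\tilde M$.
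\end{proof}

\begin{lemma}\label{l:flat}
Let $\psi(\zeta)=1+\big((1-\zeta)+(1-\zeta)^2\big)/7$. Then $\psi$ has no zeros in $\overline\D$. For integers $m\ge1$ and $0\le l\le m/72$, there is a polynomial $\phi$ with $|\phi|\le1$ on $\overline\D$ and
\[
|\phi-\zeta^m\psi^l|\le e^{-m}\quad\text{for }|\zeta-1|\le(16e)^{-12}.
\]
\end{lemma}

\begin{proof}
On $\overline\D$ we have $|\psi-1|\le6/7$. Put $s=-(1-\zeta)^2/(4\zeta)$. On $\T$ we have $s\in[0,1]$ and
\[
|\psi|^2=1-\tfrac{24}{49}\,s(1-6s).
\]
Define the polynomial $\phi=\zeta^m\psi^l\chi$, where
\[
\chi=\sum_{j\le m/12}\binom mj s^j(1-s)^{m-j}.
\]
On $\T$ we have $0\le\chi\le1$. If $s\le1/6$, then $|\psi|\le1$. If $s\ge1/6$, then $\chi\le e^{-m/72}$ by Hoeffding's inequality, while $|\psi|^l\le2^{m/72}$. Hence $|\phi|\le1$.

For $|\zeta-1|\le\eta_0=(16e)^{-12}$ we have $|s|\le\eta_0$. Therefore $|1-\chi|\le4^m\eta_0^{m/12}$, and $|\zeta^m\psi^l|\le4^m$. The product of these bounds is $e^{-m}$.
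\end{proof}

We now fix a change of variable. Let $\eta=\min\{\eta_p/2,(16e)^{-12}\}$. For $1\le k\le N$ put
\[
\gamma=\frac{\eta k}{8N},\qquad\rho=1-\gamma,\qquad\zeta=\zeta(w)=\frac{\rho-w}{1-\rho w}.
\]
This is an automorphism of $\D$ with $\zeta(0)=\rho$ and $\zeta(\rho)=0$. Functions of $\zeta$ are also viewed as functions of $w$. A polynomial matrix in $\zeta$ of degree $l$ then has McMillan degree at most $pl$ and no poles in $\overline\D$.

Since $1-\zeta=\gamma(1+w)/(1-\rho w)$, the disc $|w|\le r:=1-k/(4N)$ is mapped into $|\zeta-1|\le\eta$. Let $G$ be analytic on the latter disc and let $X$ be a power series. Truncate $X$ after $N$ terms and apply Parseval's identity on $|w|=r$. As $r^{-N}\le e^{k/2}$, we obtain
\begin{equation}\label{horizon}
\|GX\|_N\le e^{k/2}\,\|X\|_N\sup_{|\zeta-1|\le\eta}\|G(\zeta)\| .
\end{equation}

\begin{proof}[Proof of Lemma \ref{l:one}]
The Mahler measure of $E$ is $\exp\int\ln|E|$. By \cite{CV}, the real polynomials of degree at most $d$ with Mahler measure at most one form a set of volume
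\[
2^{d+1}(d+1)^s\prod_{j=1}^s\frac{(2j)^{d-2j}}{(2j+1)^{d+1-2j}},\qquad s=\Big\lfloor\frac{d-1}2\Big\rfloor .
\]
For $d=N-1$ this is at most $(C/\sqrt N)^N$. The density of the coefficients of $E$ is at most $C^N$. By homogeneity, the Mahler measure of $E$ is below $c\sqrt N$ with probability at most $e^{-N}$. By Jensen's formula, almost surely the zeros $z$ of $E$ satisfy
\[
\sum_{|z|<1}\ln(1/|z|)\ge\tfrac12\ln N-O(1).
\]

Almost surely $|\e(t)|=O(1+t)$. Hence, uniformly in $N$,
\begin{equation}\label{growth}
|E(w)|=O\big((1-|w|)^{-2}\big).
\end{equation}
Let $r_1^2=1-\gamma/2$. For $|z|<r_1^2$ we have $\ln(1/|z|)\le2\ln(r_1/|z|)$. By Jensen's formula on $|w|=r_1$ and \eqref{growth}, these zeros contribute at most $4\ln(1/\gamma)+O(1)\le0.4\ln N+O(1)$. So, for large $N$, the zeros with $1-\gamma/2\le|z|<1$ contribute at least $0.05\ln N$.

Cover this annulus by at most $8/\gamma$ discs of radius $\gamma$ centred on $\T$. Assign each zero to one disc, and split the zeros of each disc into groups of at most $k$. This needs at most $8/\gamma+N/k\le CN/k$ groups. Hence the Blaschke product $B$ of some group satisfies $|B(0)|\le e^{-ck\ln N/N}$.

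Put $G=B(0)/B$. It equals $1$ at $w=0$, the function $GE$ is analytic on $\overline\D$, and $\|GE\|=|B(0)|\,\|E\|$.

Allow complex coefficients for the moment, and rotate $w$ so that the chosen disc is centred at $1$. The zeros of the group then satisfy $|1-\zeta(z)|\ge3/4$. Since $B$ is also a Blaschke product in $\zeta$, we have $|G|\le10^k$ on $|\zeta-1|\le1/2$.

Take the Taylor polynomial of $G$ at $\zeta=1$ of degree $Ck$, and divide it by its value at $\zeta=\rho$. For large $C$, the result $H_1$ is within $e^{-k}$ of $G$ on $|\zeta-1|\le\eta$. By \eqref{horizon},
\[
\|H_1E\|_N\le\big(|B(0)|+e^{-k/2}\big)\|E\| .
\]
Undo the rotation and put $H(w)=\frac12\big(H_1(w)+\overline{H_1(\bar w)}\big)$. Then $H\in\cH_{Ck}$. The coefficients of $HE$ are the real parts of those of $H_1E$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:many}]
Let $4\ln N\le k\le2\sqrt N$ and let $m\ge k$ be an integer.

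\emph{Step 1: an unstable all-pass filter.}
Put $Z_0=E$. For $0\le s<m$, let $\Pi_s$ be the orthogonal projection onto the line spanned by the value of $Z_s$ at $w=\rho$. If this value is zero, use a fixed line. Put
\[
\Xi_s=\Pi_s+\zeta(I-\Pi_s),\qquad Z_{s+1}=\Xi_s^{-1}Z_s .
\]
Since $(I-\Pi_s)Z_s$ vanishes at $w=\rho$, the function $Z_{s+1}$ is analytic on $\overline\D$. With $\Xi=\Xi_0\cdots\Xi_{m-1}$ and $Z=Z_m$, the matrix $\Xi$ is unitary on $\T$, and
\[
E=\Xi Z,\qquad\|Z\|=\|E\|,\qquad\det\Xi=\zeta^{m(p-1)}.
\]
Write the singular value decomposition of $\Xi$ at $w=0$ as
\[
\Xi|_{w=0}=O_1\diag(\rho^{\nu_i})O_2^T,
\]
with $\det O_1=\det O_2=1$. Then $0\le\nu_i\le m$ and $\sum_i\nu_i=m(p-1)$. Let $o_i$ be the columns of $O_2$.

\emph{Step 2: a stable minimum phase substitute.}
We construct $H\in\cH_{Cm}^\circ$ such that
\begin{equation}\label{key}
\|HE\|_N^2\le\sum_ie^{-c\gamma(\nu_i-2k)_+}\|o_i^TZ\|^2+C\gamma\|E\|^2 .
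\end{equation}
Round each $\nu_i$ up or down to an integer $m_i$, in such a way that $\sum_im_i=m(p-1)$. Put $l_i=\lfloor m_i/72\rfloor$ if $m_i\ge k$, and $l_i=0$ otherwise. For large $N$ we have $l_i\ge(\nu_i-2k)_+/72$. As functions of $\zeta$, define
\[
M=\diag(\zeta^{m_i})O_2^T\Xi^{-1},\qquad G=\diag(\psi^{l_i})M .
\]
Then $\det M=1$, and $\|M\|\le3^m$ on $|\zeta-1|\le1/2$.

Apply Lemma \ref{l:runge} with $x=2(\zeta-1)$ and with a large multiple of $m$ in place of $m$. Put $\tilde G=\diag(\psi^{l_i})\tilde M$ and $H=\tilde G(\rho)^{-1}\tilde G$. The matrix $H$ is a polynomial in $\zeta$ of degree $O(m)$, and it equals $I$ at $w=0$. Its determinant is a constant times a power of $\psi$. Hence $H\in\cH_{Cm}^\circ$.

On $|\zeta-1|\le\eta$, the matrices $G$, $G(\rho)^{-1}$ and $\diag(\psi^{l_i})$ have norm $e^{O(m)}$. So we can arrange that $\|H-G(\rho)^{-1}G\|\le e^{-m}$ there. By \eqref{horizon},
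\[
\|HE\|_N\le\|G(\rho)^{-1}GE\|_N+e^{-k/2}\|E\| .
\]
The $i$th coordinate of $O_1^TG(\rho)^{-1}GE$ is
\[
\rho^{\nu_i-m_i}\,\psi(\rho)^{-l_i}\;\zeta^{m_i}\psi^{l_i}\,o_i^TZ .
\]
By Lemma \ref{l:flat} and \eqref{horizon}, or trivially if $l_i=0$,
\[
\|\zeta^{m_i}\psi^{l_i}o_i^TZ\|_N\le(1+e^{-k/2})\|o_i^TZ\| .
\]
Finally, $\rho^{\nu_i-m_i}\le1/\rho$, $\psi(\rho)\ge e^{\gamma/8}$ and $e^{-k/2}\le N^{-2}\le\gamma$. This proves \eqref{key}.

\emph{Step 3: the gain $ck^2$.}
Take $m=8k$. The largest exponent, say $\nu_1$, is at least $m/2=4k$.

Condition on the first $m$ Taylor coefficients of $E$ at $w=\rho$. These are $pm$ real linear functionals of the standard Gaussian coefficient vector of $\bar E$, and they determine $\Xi$ and $o_1$. With $\Xi$ and $o_1$ fixed, $\|o_1^TZ\|^2=\int|o_1^T\Xi^*E|^2$ is a nonnegative quadratic form in that vector. Its norm is at most $q_+=\max_iq_i$, and its trace is at least $Nq_-$, where $q_-=\min_iq_i$.

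Let $A$ be the compression of this form to the common kernel of the functionals. Then $\tr A\ge Nq_--pmq_+\ge Nq_-/2$. The conditional expectation of $\exp(-\|o_1^TZ\|^2/(2q_+))$ is therefore at most
\[
\det(I+A/q_+)^{-1/2}\le e^{-Nq_-/(8q_+)} .
\]
Hence $\|o_1^TZ\|^2\ge Nq_-/8$, except with probability $e^{-cN}$. Almost surely this holds for all large $N$ and all admissible $k$.

Since $\sum_i\|o_i^TZ\|^2=\|E\|^2=O(N)$ and $\gamma k\le1$, \eqref{key} gives
\[
\|E\|^2-\|HE\|_N^2\ge c\gamma kN-C\gamma N\ge c'k^2 .
\]
This is the first statement.

\emph{Step 4: a property of the infinite series.}
Let $E^\infty=\sum_{t\ge0}\e(t)w^t$. We show that, almost surely, every bounded analytic vector function $X$ on $\D$ with
\begin{equation}\label{par}
X_iE_j^\infty=X_jE_i^\infty\quad\text{for all }i,j
\end{equation}
is zero.

Put $\sigma_r=(1-r^2)^{-1/2}$. For $|w|=r$, the real or the imaginary part of $E_i^\infty(w)$ has variance at least $q_i\sigma_r^2/2$. Hence $\bE\ln^+(\sigma_r/|E_i^\infty(w)|)\le C$. It follows that the mean of $\ln|E_i^\infty|$ over $|w|=r$ tends to infinity in probability as $r\to1$. This mean increases with $r$, so it tends to infinity almost surely. By Jensen's formula, the zeros of $E_i^\infty$ satisfy $\sum(1-|z|)=\infty$.

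The channels are independent, so almost surely none of these zeros is a zero of $E_j^\infty$ for $j\ne i$. By \eqref{par}, $X_i$ vanishes at all of them, with multiplicity. A bounded analytic function with such zeros is identically zero.

\emph{Step 5: vanishing loss.}
Fix a sample path for which Step 4, \eqref{growth} and $\|E\|^2=O(N)$ hold. Let $n^2/N\to\infty$. Take $k=\lceil\sqrt N\rceil$ and $m=\lfloor n/C\rfloor$, so that the filter of Step 2 lies in $\cH_n^\circ$. Then $\gamma\to0$, $\gamma k\le1$ and $\gamma m\to\infty$. By \eqref{key}, it suffices to show that $\gamma\min_i\nu_i\to\infty$. This is equivalent to $\Xi|_{w=0}\to0$.

Let $X$ be a column of $\Xi$, viewed as a function of $w$. It is bounded by one on $\D$. The $2\times2$ minors of each $\Xi_s$ vanish at $\zeta=0$, because $\Pi_s$ has rank one. By $E=\Xi Z$ and the Cauchy--Binet formula, $h=X_iE_j-X_jE_i$ has a zero of order at least $m$ at $w=\rho$.

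On the disc $|w-1/4|<3/4$ we have $|1-w|^2\le3(1-|w|^2)$. By \eqref{growth}, $(1-w)^4h$ is bounded on this disc, uniformly in $N$. The variable $u=(4w-1)/3$ maps the disc onto $\D$ and sends $\rho$ to $u_0=1-4\gamma/3$. By the Schwarz lemma,
\begin{align*}
|(1-w)^4h(w)|&\le O(1)\left|\frac{u-u_0}{1-u_0u}\right|^m\\
&\le O(1)\,e^{-\gamma m(1-|u|^2)/8}\to0 .
\end{align*}
So every locally uniform subsequential limit of $X$ satisfies \eqref{par} on this disc, hence on $\D$. By Step 4 the limit is zero. By Montel's theorem, $\Xi\to0$ locally uniformly, and in particular at $w=0$.
\end{proof}

\end{document}
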